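# The Price of Staying on the Edge of Chaos: Memory versus Gradient Growth in Mean Field Residual Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Yang and Schoenholz found activations for which a random residual network forgets the angles between its inputs only polynomially fast, while its gradients grow only polynomially. We determine how far a change of activation can improve these two laws together. We use their mean field recurrences, with depth-independent variances, inputs of equal length, and absolutely continuous activations of at most linear growth. Let $G_L$ be the logarithm of the factor by which $L$ layers amplify the squared gradient. Given a nondecreasing budget $B$, some activation retains the input angles forever, with $G_L\le B(L)$ for large $L$, if and only if $\sum_L \frac{\log L}{L\,B(L)}<\infty$. The price of permanent memory is thus quasi-polynomial, about $\exp(\log^2L)$. If the per-layer gain of the squared gradient has upper limit below $4/3$, we show that memory decays at least like $\exp(-c\log^2L/(G_L+\log L))$, and we give matching examples. Under this condition, polynomial gradients force polynomial forgetting. Finally, among antisymmetric activations whose squared gradients grow at most like $L^R$, the smallest forgetting exponent is $(\pi^2/8-1)/R+O(R^{-2})$.

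## 1 Introduction

A deep random network has two tasks at initialization: to carry the geometry of its inputs forward, and to carry gradients backward. Feedforward networks typically fail at both exponentially fast [1, 2]. Yang and Schoenholz [3] showed that skip connections do much better. With $\alpha$-ReLU, the $\alpha$th power of ReLU for $3/4<\alpha<1$, the cosine between two inputs converges at a polynomial rate and gradients grow at a polynomial rate. Such a network lingers near the edge of chaos, but eventually forgets its inputs.

The identity activation never forgets, but its gradients grow exponentially. It is natural to ask whether some activation combines permanent memory with polynomial gradients, and if not, what the best compromise is.

In this work we show that no activation of at most linear growth combines the two. However, **a fixed activation, with fixed variances and no normalization, can remember forever with only quasi-polynomial gradients**. An integral test gives the exact threshold. Below the threshold we find the rate of forgetting up to a constant factor in the exponent, under a mild bound on the per-layer gain. For antisymmetric activations with polynomial gradients, we also find the leading constant as the degree of the polynomial grows.

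All results concern the infinite-width recurrences of [3]. We make no claim about finite width or training. The body of the paper explains the results, and the appendix contains the formal statements and complete proofs.

## 2 Background

The rates in [3] are computed one activation at a time, for tanh and for powers of ReLU. Later work prevents the collapse of correlations by letting the design depend on depth. One can shrink the variances of the residual branches [4, 5], or make the activation more nearly linear as the total depth grows [6, 7]. Critical feedforward networks can also retain correlations, with the signal shrinking into the linear region of the activation [8]. That mechanism is unavailable in a residual network, where the variance only grows.

Joudaki and Hofmann [9] treat general activations, including residual connections, when all layers apply the same correlation map. In our setting the map changes with the layer, and this is the source of the phenomena below. Gu et al. [10] bound forward and backward growth in residual architectures, but do not study correlations. We know of no earlier bound relating memory to gradient growth over all activations in the model of [3].

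We borrow several tools. The Hermite expansion of the correlation map is from [11], and its reading as the generating function of a branching process is from [12]. Lemma B.6 is a variant of classical summability criteria for compositions of generating functions [13, 14] and of holomorphic maps [15]. The test function in Lemma B.4 comes from a Stein kernel. We use Hardy's inequalities [16, Theorems 327 and 328]: for $F\in L^2(0,\infty)$, both $t^{-1}\int_0^tF$ and $\int_t^\infty F(y)\,dy/y$ have $L^2$ norm at most $2\|F\|_2$.

## 3 Preliminaries

An underline denotes the previous layer and an overline the next. A **full residual network** computes $h=w\underline x+b$ and $x=\underline x+v\phi(h)+a$. Its parameters are independent centered Gaussians, with variances $\sigma_w^2/N$, $\sigma_b^2$, $\sigma_v^2/N$, $\sigma_a^2$ at width $N$.

Let $\mathrm V\phi(q)=\mathbb E\phi(z)^2$ and $\mathrm W\phi(q,\lambda)=\mathbb E\phi(z)\phi(z')$, where $z,z'$ are centered jointly Gaussian with variance $q$ and covariance $\lambda$. For two inputs of equal length, the recurrences of [3] are

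$$
\begin{aligned}
q&=\sigma_w^2\underline p+\sigma_b^2, & p&=\underline p+\sigma_v^2\mathrm V\phi(q)+\sigma_a^2,\\
\lambda&=\sigma_w^2\underline\gamma+\sigma_b^2, & \gamma&=\underline\gamma+\sigma_v^2\mathrm W\phi(q,\lambda)+\sigma_a^2,\\
&& \underline\chi&=\big(1+\sigma_v^2\sigma_w^2\mathrm V\dot\phi(q)\big)\chi .
\end{aligned}
$$

Here $p$ and $\gamma$ are the normalized squared length and dot product of the activations, $q$ and $\lambda$ are those of the pre-activations, and $\chi$ is the normalized squared gradient. The cosines are $\mathbf e=\gamma/p$ and $c=\lambda/q$.

We take these recurrences as the model, with $\sigma_v,\sigma_w,p^{(0)}>0$ and $\sigma_a,\sigma_b\ge0$. The reduced residual network of [3] is the case of antisymmetric $\phi$ with $\sigma_v=1$ and $\sigma_a=0$.

**Definition 3.1.** An activation $\phi$ is **admissible** if it is nonconstant and locally absolutely continuous, $\phi(y)=O(1+|y|)$, and $\mathrm V\dot\phi(q)<\infty$ for all $q>0$.

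This covers every nonconstant Lipschitz activation, and $\alpha$-ReLU for $1/2<\alpha\le1$.

**Definition 3.2.** Write $\mathbf e^{(L)}=E_L(\mathbf e^{(0)})$. For $\mathbf e^{(0)}\in[0,1)$, the **memory** is $\mathbf m^{(L)}=\dot E_L(\mathbf e^{(0)})$. Put
$$M_L=\log(1/\mathbf m^{(L)}),\qquad G_L=\log(\chi^{(0)}/\chi^{(L)}).$$
The network **forgets** if $\mathbf m^{(L)}\to0$ for every $\mathbf e^{(0)}\in[0,1)$.

The function $E_L$ has nonnegative Taylor coefficients. Hence $\mathbf m^{(L)}$ is its Lipschitz constant on $[-\mathbf e^{(0)},\mathbf e^{(0)}]$, and forgetting means that $E_L(e)-E_L(e')\to0$ for all $e,e'\in(-1,1)$. We compare trajectories with each other, rather than with a limit as in [3], because a drift shared by all trajectories carries no information about the inputs.

## 4 Overview

The following heuristic explains the results. Use $t=\log q$ as a clock, and suppose that at scale $\sqrt q$ the activation is nearly linear, with squared slope $e^{-\omega(t)}$. One unit of time then takes about $e^{\omega(t)}$ layers. If layer $L$ is reached at time $T$, we get $\log L\approx\omega(T)$ and $G_L\approx T$. Small gradients therefore require a slope that falls quickly.

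But a changing slope is a nonlinearity, and it erases memory at rate $\kappa\dot\omega^2$, where
$$\kappa=\pi^2/8-1\approx0.2337.$$
By Cauchy–Schwarz,
$$M_L\approx\kappa\int_0^T\dot\omega^2\ \ge\ \kappa\,\frac{\omega(T)^2}{T}\approx\kappa\,\frac{\log^2L}{G_L}.$$

Two obstacles stand between this and a proof. First, an arbitrary activation has no well-defined slope at a given scale. Lemma B.4 supplies a substitute with the sharp constant.

Second, an activation that is not antisymmetric can push all cosines close to 1, where nonlinearity does little lasting damage, and spread them out again later. Lemmas B.7 and B.8 show that this gains at most a constant factor in the exponent, under the gain condition of Theorem A.2.

## 5 Theoretical Results

Table 1 compares our examples with those of [3]. We write $R_\alpha=\frac{\alpha^2}{(1-\alpha)(2\alpha-1)}$ and, for $b>1$,
$$\phi_b(y)=y\exp\Big(-\tfrac18\big[(1+\log(1+y^2))^{1/b}-1\big]\Big).$$

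**Table 1.** The first three rows give the rates at which $\mathbf e^{(L)}$ converges in [3]. The other rows give the memory.

| Activation | $G_L$ | Forward rate |
|---|---|---|
| tanh | $\Theta(\sqrt L)$ | polynomial |
| ReLU | $\Theta(L)$ | $\Theta(L^{-2})$ |
| $\alpha$-ReLU, $3/4<\alpha<1$ | $\sim R_\alpha\log L$ | polynomial |
| antisymmetric $\alpha$-ReLU | $\sim R_\alpha\log L$ | $L^{-\kappa/R_\alpha+O(R_\alpha^{-2})+o(1)}$ |
| $\phi_b$, $1<b<2$ | $\Theta(\log^bL)$ | $\exp(-\Theta(\log^{2-b}L))$ |
| $\phi_b$, $b>2$ | $O(\log^bL)$ | $\Theta(1)$ |

### 5.1 Permanent memory

**Lower bound.** Every admissible network with $G_L=O(\log^2L\,\log\log L)$ forgets. In particular, polynomial gradients are incompatible with permanent memory.

**Construction.** For every $\varepsilon>0$, some increasing 1-Lipschitz activation has $G_L\le\log^2L\,(\log\log L)^{1+\varepsilon}$ for large $L$, and its maps $E_L$ are bi-Lipschitz uniformly in $L$. Both statements are instances of Theorem A.1.

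### 5.2 The rate of forgetting

**General activations.** Assume that the per-layer gain has upper limit below $4/3$. Then squared gradients of size $L^R$ force $\mathbf m^{(L)}\le L^{-c_0/(R+1)+o(1)}$, with $c_0>0$ absolute (Theorem A.2). So in this class, **neither polynomial law of [3] can be made subpolynomial while the other stays polynomial**. Between polynomial gradients and the threshold, the activations $\phi_b$ match the bound (Theorem A.3).

**Antisymmetric activations.** Here no gain condition is needed, and the smallest forgetting exponent is $\kappa/R+O(R^{-2})$ (Theorem A.4). The antisymmetric version of $\alpha$-ReLU attains this. For the one-sided $\alpha$-ReLU, the plots in [3] suggest the exponent $(1-\alpha)/2\sim1/(2R_\alpha)$, which is more than twice as large.

## 6 Conclusion

In the model of [3], the growth of the variance with depth can play the role of a depth-dependent design. One fixed activation can become small and nearly linear in the deep layers, fast enough that memory is never lost. The cost is a gradient factor of about $\exp(\log^2L)$, and for admissible activations it cannot be avoided.

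**Open Problems.** We have not proved that the constant $\kappa$ remains optimal without antisymmetry, or that the gain condition in Theorem A.2 can be removed. It would also be useful to know how wide a network must be for the permanent memory to survive.

# Appendices

## A A Listing of Main Theorems

Fix the variances, $p^{(0)}$, and $\mathbf e^{(0)}\in[0,1)$. The letter $C$ denotes absolute constants. The letter $K$ denotes constants that may depend on $\phi$ and the fixed data, but not on the layer or the depth. Both may change from line to line.

**Theorem A.1.** Let $B:\mathbb N\to(0,\infty)$ be nondecreasing. The following are equivalent.

1. For some admissible $\phi$, the network does not forget and $G_L\le B(L)$ for all large $L$.
2. $\displaystyle\sum_L\frac{\log L}{L\,B(L)}<\infty$.

If (2) holds, $\phi$ can be chosen antisymmetric, increasing, 1-Lipschitz and independent of the variances, with $K^{-1}\le\dot E_L\le K$ on $[-1,1]$ for all $L$.

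**Theorem A.2.** There is an absolute $c_0>0$ with the following property. If $\phi$ is admissible and
$$\limsup_{l\to\infty}\ \chi^{(l-1)}/\chi^{(l)}<4/3,\tag{H}$$
then for all $L$,
$$M_L\ge c_0\,\frac{\log^2L}{G_L+\log L}-K.$$

Condition (H) holds whenever $\mathrm V\dot\phi(q)\to0$ as $q\to\infty$. This includes tanh, $\alpha$-ReLU with $1/2<\alpha<1$, and $\phi_b$.

**Theorem A.3.** For $\phi_b$ with $1<b<2$, we have $G_L=\Theta(\log^bL)$ and $M_L=\Theta(\log^{2-b}L)$. For $b>2$, we have $G_L=O(\log^bL)$ and $M_L=O(1)$.

**Theorem A.4.** Let $\phi$ be admissible and antisymmetric, and let $R>0$.

1. If $G_L\le(R+o(1))\log L$, then $\liminf M_L/\log L\ge\kappa/R-C/R^2$.
2. If $\phi(y)=\operatorname{sgn}(y)|y|^\alpha$ with $1/2<\alpha<1$, then $G_L\sim R_\alpha\log L$ and $M_L\sim\mu_\alpha\log L$. As $\alpha\to1$, $\mu_\alpha=\kappa/R_\alpha+O(R_\alpha^{-2})$.

## B Proofs

Let $Z$ be a standard Gaussian, with density $\varphi$. Norms and inner products of functions are taken in $L^2(\varphi)$, and $H_k$ are the orthonormal Hermite polynomials. We suppress layer indices, also in sums over layers.

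### B.1 Preliminary Lemmas

Absorb the variances into the $\mathbb R^2$-valued function $\Phi=\sigma_w(\sigma_v\phi,\sigma_a)$. At a given layer write
$$U(z)=\frac{\Phi(\sqrt q\,z)}{\sqrt q}=\sum_{k\ge0}U_kH_k(z),\qquad\beta_k=|U_k|^2,\qquad\nu=\sum_k\beta_k>0.$$
Mehler's formula gives $\mathbb E[U(Z)\cdot U(Z')]=\sum\beta_kc^k$ when $Z,Z'$ have correlation $c$. The recurrences become
$$\overline q=(1+\nu)q,\qquad\overline c=f(c):=\sum_kP_kc^k,\qquad\underline\chi/\chi=1+\sum_kk\beta_k,$$
where $P_1=\frac{1+\beta_1}{1+\nu}$ and $P_k=\frac{\beta_k}{1+\nu}$ for $k\ne1$. The $P_k$ sum to 1 and $P_1>0$, so $c$ stays in $[0,1)$.

By the chain rule,
$$\mathbf m^{(L)}=\frac{q^{(L+1)}p^{(0)}}{q^{(1)}p^{(L)}}\prod_{l\le L}\dot f(c).\tag{1}$$
The prefactor lies in $[K^{-1},K]$, and the same formula gives $\dot E_L$ on all of $[-1,1]$.

Put $\epsilon=1-c$, $n_k=(1-c^k)/\epsilon$ and $r_k=n_k-kc^{k-1}$, so that $r_0=r_1=0$. Define
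$$n=\sum n_k\beta_k,\qquad r=\sum r_k\beta_k,\qquad T_L=\log\frac{q^{(L+1)}}{q^{(1)}}=\sum_{l\le L}\log(1+\nu).$$
Then
$$\frac{\overline\epsilon}{\epsilon}=\frac{1+n}{1+\nu},\qquad\dot f(c)=\frac{1+n-r}{1+\nu}.\tag{2}$$

**Lemma B.1.** For $k\ge2$, we have $4\epsilon r_k\ge(1-c^{k-1})^2\ge C^{-1}\min(1,k\epsilon)^2$.

*Proof.* The number $\epsilon r_k$ is the probability of at least two successes in $k$ independent trials with success probability $\epsilon$. It is therefore at least $(1-c^j)^2$, where $j=\lfloor k/2\rfloor$. Also $1-e^{-k\epsilon/2}\le1-c^{k-1}\le1-c^{2j}\le2(1-c^j)$. ∎

**Lemma B.2.** For admissible $\phi$:

(a) $q^{(l)}\to\infty$, $\nu\le K$, and $\overline\nu\ge(1+\nu)^{-3/2}\nu$.

(b) $T_L\le G_L+M_L+K$.

(c) $M_L\ge\log(1/\epsilon^{(L+1)})+\sum_{l\le L}\frac r{1+n}-K$.

*Proof.* The quantity $q^{3/2}\nu=(2\pi)^{-1/2}\int|\Phi(y)|^2e^{-y^2/2q}dy$ is positive and nondecreasing in $q$. This gives the first and third claims of (a), and linear growth gives the second.

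For (b), insert $\dot f(c)\le\dot f(1)=(\underline\chi/\chi)/(1+\nu)$ in (1). For (c), note that $\dot f(c)=(\overline\epsilon/\epsilon)(1-\frac r{1+n})$ by (2). ∎

Let $\mathcal L$ be the space of functions $Az+A'|z|$ with $A,A'\in\mathbb R^2$.

**Lemma B.3.** Let $w(0)=0$ and $\|w\|,\|\dot w\|<\infty$. Let $w_\perp$ be the component of $w$ orthogonal to $\mathcal L$, and put $\Sigma=\|\dot w\|^2-\|w\|^2$. Then $\|w_\perp\|^2\le\Sigma/2$ and $\|\dot w_\perp\|^2\le3\Sigma/2$. In particular $\|w\|\le\|\dot w\|$.

*Proof.* Extend the restriction of $w$ to each half-line antisymmetrically, and expand it in odd Hermite polynomials. Mode $k$ contributes to $\|w\|^2$, $\|\dot w\|^2$ and $\Sigma$ with weights $1$, $k$ and $k-1$. The modes $k\ge3$ make up $w_\perp$. ∎

### B.2 Depth Requires Nonlinearity

Let $\rho(y)=(\frac12|\Phi(y)|^2+\frac12|\Phi(-y)|^2)^{1/2}$ and $\rho_q(z)=\rho(\sqrt qz)/\sqrt q$, so that $\|\rho_q\|^2=\nu$. Define
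$$g=\frac{\operatorname{dist}(\rho_q,\mathbb R|z|)}{\sqrt\nu}\in[0,1],\qquad\delta=\frac\nu{1+\nu},\qquad\Gamma_L=\sum_{l\le L}\delta g^2.$$
The operation taking $\Phi$ to $\rho$ is 1-Lipschitz in $L^2(\varphi)$ and maps $\mathcal L$ into $\mathbb R|z|$. Hence
$$\nu g^2\le\operatorname{dist}(U,\mathcal L)^2\le\nu-\beta_1,\qquad\delta g^2\le1-P_1.\tag{3}$$

**Lemma B.4.** For admissible $\phi$,
$$\log L\le\sum_{l\le L}\delta\big(g/\sqrt\kappa+Cg^2\big)+2\log(2+T_L)+K.$$
Since $\sum_{l\le L}\delta\le T_L$, it follows that
$$\log L\le\sqrt{T_L\Gamma_L/\kappa}+C\Gamma_L+2\log(2+T_L)+K.\tag{4}$$

*Proof.* **A substitute for the slope.** Put $\ell(z)=|z|(\log|z|-\mathbb E[Z^2\log|Z|])$, which is orthogonal to $|z|$. Its squared norm is the variance of the logarithm of a chi variable with three degrees of freedom:
$$\|\ell\|^2=\sum_{j\ge1}(2j+1)^{-2}=\kappa.$$

For $z>0$ let $I(z)=\int_z^\infty y\ell(y)\varphi(y)dy$, so that $I(0)=0$. Define an even function by $\psi(z)=I(z)/(\kappa z^2\varphi(z))$. It is $O(z|\log z|)$ at 0 and $O(z^{-1}\log z)$ at infinity, hence bounded. Integration by parts gives $\langle\psi,|z|\rangle=\|\ell\|^2/\kappa=1$.

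Set
$$\mathcal S(q)=\langle\rho_q,\psi\rangle=\frac2\kappa\int_0^\infty\rho(y)\,y^{-2}I(y/\sqrt q)\,dy.$$
Decomposing $\rho_q$ along $|z|$ gives $\mathcal S=\sqrt\nu\,(1+O(g))$. With $t=\log q$, differentiation under the integral gives
$$\partial_t\mathcal S=\frac{\langle\rho_q,\ell\rangle}{2\kappa},\qquad\text{so}\qquad|\partial_t\mathcal S|\le\frac{\sqrt\nu\,g}{2\sqrt\kappa}.$$

The second derivative at $q'$ is $\langle\rho_{q'},\tilde\ell\rangle$ for a fixed function with $|\tilde\ell(z)|\le C(1+z^4)$. For $q\le q'\le5q/4$, the density of $\mathcal N(0,q')$ relative to $\mathcal N(0,q)$ is at most $e^{y^2/(10q)}$. By Cauchy–Schwarz, the second derivative is at most $C\sqrt\nu$ in absolute value on this range. Since $\log(1+\nu)\le\delta+\nu^2$, for $\nu\le1/4$ we obtain
$$|\overline{\mathcal S}-\mathcal S|\le\sqrt\nu\Big(\frac{\delta g}{2\sqrt\kappa}+C\nu^2\Big).\tag{5}$$

**One layer.** Let $X=\max(\mathcal S^2,\nu/2)$, so that $\nu/2\le X\le C\nu$. We claim that if $\nu\le\nu_0$, a small absolute constant, then
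$$\log(X/\overline X)\le\delta\big(g/\sqrt\kappa+Cg^2\big)+C\nu^2.\tag{6}$$

If $g$ is below a small absolute constant $g_0$, then $X=\mathcal S^2$. In this case (6) follows from (5) and $\mathcal S=\sqrt\nu(1+O(g))$.

If $g\ge g_0$, it suffices to show $\log(X/\overline X)\le C\nu$. This follows from (5) when $X=\mathcal S^2$, and from Lemma B.2(a) when $X=\nu/2$.

**Many layers.** Let $\nu_*$ be the smallest $\nu$ among the first $L$ layers, attained at layer $l$, and put $\tau=\nu_0/(2+T_L)$.

Suppose $\nu_*<\tau$. Let $j,\dots,l$ be the longest run of layers ending at $l$ on which $\nu<\tau$. Lemma B.2(a) gives $\nu^{(j)}\ge\tau/K$, and this also holds if $j=1$. On the run, $\sum\nu^2\le2\tau T_L\le2\nu_0$. Summing (6) yields
$$\log(1/\nu_*)\le\sum_{l\le L}\delta\big(g/\sqrt\kappa+Cg^2\big)+\log(2+T_L)+K.$$
This bound is immediate if $\nu_*\ge\tau$. Finally, $T_L\ge L\log(1+\nu_*)\ge L\nu_*/K$. ∎

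### B.3 Activations with Slowly Varying Slope

Let $\omega:[0,\infty)\to[0,\infty)$ be concave and $C^1$, with $\omega(0)=0$, $0\le\dot\omega\le1/4$ and $\dot\omega\to0$. Define
$$\phi(y)=y\exp\big(-\tfrac12\omega(\log(1+y^2))\big).\tag{7}$$
Then
$$\dot\phi(y)=e^{-\omega/2}\Big(1-\dot\omega\,\frac{y^2}{1+y^2}\Big)\in(0,1],$$
with $\omega$ and $\dot\omega$ evaluated at $\log(1+y^2)$. So $\phi$ is admissible, antisymmetric, increasing and 1-Lipschitz.

**Lemma B.5.** For the activation (7), put $t_L=\log q^{(L+1)}$ and $J(t)=\int_0^t\dot\omega^2$. For all large $L$,
$$\omega(t_L/2)\le\log L,\qquad G_L\le2t_L,\qquad\sup_{[-1,1]}|\log\dot E_L|\le K(1+J(t_L)).$$

*Proof.* The finitely many layers with $q<1$ affect only $K$. Let $t=\log q\ge0$ and $\Lambda=\log(Z^2+1/q)$, so that $|\Lambda|\le\log2+|\log Z^2|$.

The random variable $Y=e^{\omega(t)/2}\dot\phi(\sqrt qZ)$ lies between $\frac34e^{-|\Lambda|/8}$ and $e^{|\Lambda|/8}$. Moreover,
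$$|Y-1|\le C(1+|\Lambda|)e^{|\Lambda|/8}\cdot\begin{cases}\dot\omega(t/2)&\text{if }\Lambda\ge-t/2,\\1&\text{otherwise.}\end{cases}$$
The second case requires $|Z|<e^{-t/4}$, and $e^{|\Lambda|/4}\le C(|Z|^{1/2}+|Z|^{-1/2})$. Therefore
$$\mathbb E(Y-1)^2\le C\eta(t),\qquad\eta(t):=\dot\omega(t/2)^2+e^{-t/10}.$$

Now $\beta_1=\sigma_v^2\sigma_w^2(\mathbb E\dot\phi)^2$, $\sum_{k\ge2}k\beta_k=\sigma_v^2\sigma_w^2\operatorname{Var}\dot\phi$, and $\beta_0=\sigma_w^2\sigma_a^2e^{-t}$. It follows that
$$K^{-1}e^{-\omega(t)}\le\nu\le Ke^{-\omega(t)},\qquad\Delta:=\beta_0+\sum_{k\ge2}k\beta_k\le K\nu\,\eta(t).$$
The function $\eta$ is decreasing, and each layer advances $t$ by $\log(1+\nu)\in[\nu/K,K]$. Hence $\sum_{l\le L}\Delta\le K(1+J(t_L))$.

By antisymmetry, $\beta_k=0$ for even $k\ge2$. So on $[-1,1]$,
$$e^{-\Delta}\le P_1\le\dot f\le\dot f(1)\le e^\Delta.$$
With (1), this proves the third claim. It also gives $G_L\le T_L+K(1+J(t_L))$, and the second claim follows because $J(t)=o(t)$.

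The layers with $t\in[t_L/2,t_L)$ advance $t$ by at least $t_L/2-K$ in total, and by at most $Ke^{-\omega(t_L/2)}$ each. This proves the first claim. ∎

### B.4 Permanent Memory

**Lemma B.6.** If $\phi$ is admissible and the network does not forget, then $\sum_l(1-P_1)<\infty$.

*Proof.* Choose $\mathbf e^{(0)}$ with $\mathbf m^{(L)}\not\to0$. By Lemma B.2(c), $\sum_lr/(1+n)<\infty$ and $\epsilon^{(l)}\not\to0$. Put
$$A=\sum_{k\ge2}P_k(c-c^k),\qquad Q=\sum_{k\ge2}P_k(1-c^{k-1})^2.$$
By Lemma B.1 and (2), $Q\le4\epsilon r/(1+\nu)\le4r/(1+n)$. So $Q$ is summable.

We have $\overline\epsilon-\epsilon=A-\epsilon P_0$. Both $\epsilon$ and $c-c^k$ are at most $1-c^{k-1}$, so
$$\overline\epsilon^2-\epsilon^2\le2\epsilon A+A^2\le3Q.$$
Thus $\epsilon^{(l)}$ converges, and its limit is positive.

Since $Q\ge\epsilon^2\sum_{k\ge2}P_k$, the quantity $\sum_{k\ge2}P_k$ is summable over layers. Hence so is $A$. The identity $\epsilon P_0=A-(\overline\epsilon-\epsilon)$ then shows that $P_0$ is summable. ∎

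**Proof of Theorem A.1.** For positive nondecreasing $B$, let $u_B(t)=\sup\{\log L:B(L)\le t\}$, with value 0 if the set is empty. Then
$$\sum_L\frac{\log L}{L\max(1,B(L))}=\int_1^\infty\frac{dt}{t^2}\sum_{L:\,B(L)\le t}\frac{\log L}L,$$
and the inner sum is $u_B(t)^2/2+O(1)$. So condition 2 of the theorem is equivalent to $u_B(t)/t\in L^2(1,\infty)$.

*Necessity.* By Lemma B.6 and (3), $\Gamma_\infty<\infty$. Also $\dot f(c)\ge P_1$ and $\prod P_1>0$, so $M_L\le K$. Lemma B.2(b) gives $T_L\le G_L+K$.

Let $\tilde g$ be the step function equal to $g^{(l)}$ on consecutive intervals of lengths $\delta^{(l)}$. Then $\int\tilde g^2=\Gamma_\infty$. By Lemma B.4,
$$u_G(t)\le K+2\log(K+t)+\kappa^{-1/2}\int_0^{t+K}\tilde g.$$
Hardy's inequality gives $u_G(t)/t\in L^2(1,\infty)$. So the series converges for $G$, and hence for $B$.

*Sufficiency.* Let $\tilde u(y)=1+u_B(4y)$. Define $\omega$ by $\omega(0)=0$ and
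$$\dot\omega(t)=\min\Big(\frac14,\ \int_{\max(t,1)}^\infty\frac{\tilde u(y)}{y^2}\,dy\Big).$$
This function is continuous and nonincreasing, and it is square integrable by the second Hardy inequality. So Lemma B.5 applies with $J$ bounded, and $K^{-1}\le\dot E_L\le K$.

For large $t$, we have $\omega(t)\ge t\dot\omega(t)\ge\tilde u(t)$. Hence, for large $L$,
$$\log L\ge\omega(t_L/2)>u_B(2t_L).$$
By the definition of $u_B$, this means $B(L)>2t_L\ge G_L$. ∎

### B.5 The Rate of Forgetting

Put $s=\epsilon q$, so that $\overline s=(1+n)s$. Let $a(s)=\mathbb E\Phi(\sqrt sZ)$ be the mean of the activation at the scale that separates the two inputs. Define
$$\mathcal E=\min\big(\nu,\ |a(s)|^2/\sqrt{sq}\big).$$

The next lemma says that, up to the error $\mathcal E$, a nonlinear layer must either move the cosine away from 1 or erase memory irreversibly.

**Lemma B.7.** At every layer, $C^{-1}\nu g^2\le n-\nu+Cr+C\mathcal E$. Moreover, $\nu\le3n+2|a(s)|^2/q$.

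*Proof.* Consider the smoothed function
$$u(z)=\mathbb E\,U(\sqrt c\,z+\sqrt\epsilon\,Z)=\sum_kc^{k/2}U_kH_k(z),$$
and let $u_0=u(0)=a(s)/\sqrt q$. Apply Lemma B.3 to $w=u-u_0$. Since $(k-1)c^k\le n_k-1$ for all $k\ge0$,
$$\Sigma=\sum_k(k-1)c^k\beta_k+2u_0\cdot U_0-|u_0|^2\le n-\nu+2|u_0||U_0|.\tag{8}$$

To bound $U_0$, write $w=Az+A'|z|+w_\perp$, and let $\Pi$ project onto the Hermite modes $k\ge2/\epsilon$. For even $k\ge2$, the squared $k$th Hermite coefficient of $|z|$ is of order $k^{-5/2}$. So
$$\|\partial_z\Pi|z|\,\|^2\ge C^{-1}\sqrt\epsilon.$$
On the other hand, $kc^k\le1/\epsilon$, so Lemma B.1 gives $\|\partial_z\Pi u\|^2\le Cr$.

Since $A'\,\Pi|z|=\Pi u-\Pi w_\perp$, we get $\sqrt\epsilon|A'|^2\le C(r+\Sigma)$. Now $U_0=u_0+\sqrt{2/\pi}\,A'+\mathbb Ew_\perp$, and therefore
$$\sqrt\epsilon\,|U_0|^2\le C(r+\Sigma+|u_0|^2).$$
By the arithmetic–geometric mean inequality, $2|u_0||U_0|\le\frac12(r+\Sigma)+C|u_0|^2/\sqrt\epsilon$. Inserting this in (8) gives
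$$\Sigma/2\le n-\nu+r/2+C|u_0|^2/\sqrt\epsilon.\tag{9}$$

Next, by (3) and Lemmas B.1 and B.3,
$$\nu g^2\le3\Big(\|w_\perp\|^2+|u_0|^2+\sum_{k\ge2}(1-c^{k/2})^2\beta_k\Big)\le C(\Sigma+|u_0|^2+r).$$
Together with (9), this proves the first claim with $|u_0|^2/\sqrt\epsilon=|a(s)|^2/\sqrt{sq}$ in place of $\mathcal E$. With $\nu$ in place of $\mathcal E$, the claim is immediate.

For the second claim, note that $\sum_{k\ge1}\beta_k\le n$ and
$$|U_0-u_0|^2\le\|w\|^2\le\|\dot u\|^2=\sum_kkc^k\beta_k\le n.\qquad∎$$

Under (H), there is an $l_0$ such that $n,\nu\le1/3$ for all $l\ge l_0$. Indeed, $n\le\sum k\beta_k=\|\dot U\|^2$, and Lemma B.3 gives $\sqrt\nu\le\|\dot U\|+|\Phi(0)|/\sqrt q$.

**Lemma B.8.** Under (H), $\sum_{l=l_0}^L\mathcal E\le C\sum_{l=l_0}^Lr+K$.

*Proof.* **The mean moves slowly.** For $0<s'<2q$, the density of $\mathcal N(0,s')$ relative to $\mathcal N(0,q)$ is square integrable. Its Hermite expansion gives
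$$a(s')/\sqrt q=\sum_{j\ge0}U_{2j}H_{2j}(0)(1-s'/q)^j,$$
where $H_{2j}(0)^2\le j^{-1/2}$ for $j\ge1$.

For $s'=s$ and $s'=\overline s$, the bases $1-s'/q$ are $c$ and $c-n\epsilon$. Both are at most $1-\epsilon/2$ in absolute value. So their $j$th powers differ by at most $jn\epsilon(1-\epsilon/2)^{j-1}$.

Lemma B.1 gives $1/r_{2j}\le C(\epsilon+j^{-2}\epsilon^{-1})$. By Cauchy–Schwarz,
$$|a(\overline s)-a(s)|^2\le Cqr\,n^2\epsilon^2\sum_{j\ge1}j^{3/2}\Big(\epsilon+\frac1{j^2\epsilon}\Big)\Big(1-\frac\epsilon2\Big)^{2j-2}\le Cn^2r\sqrt{sq}.\tag{10}$$

**An almost monotone normalizer.** For $0<s'\le q$ let
$$S(q,s')=q\sum_k\beta_k\big(1-(1-s'/q)^k\big)=\tfrac12\,\mathbb E|\Phi(Z_1+Z_2)-\Phi(Z_1-Z_2)|^2,$$
where $Z_1,Z_2$ are independent centered Gaussians with variances $q-s'/2$ and $s'/2$.

The first expression shows that $S$ is increasing and concave in $s'$. At $s'=s$ it satisfies $S=sn$ and $S-s\,\partial_{s'}S=sr$. The second expression shows that $\sqrt{q-s'/2}\,S(q,s')$ is nondecreasing in $q$.

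Define
$$\mathcal D(q,s)=\sqrt{q-s/4}\ \frac{S(q,s/2)}{s/2}.$$
This is nondecreasing in $q$. By concavity, $S(q,s/2)/(s/2)\in[n,2n]$, and so $\frac12n\sqrt q\le\mathcal D\le2n\sqrt q$.

Concavity also shows that $S-s'\partial_{s'}S$ increases with $s'$. Hence $\partial_{s'}(S/s')\ge-4r/s$ on $[s/2,s]$. Moving $s'$ from $s/2$ to $\overline s/2$ therefore lowers $S/s'$ by at most $2nr$. Thus
$$\overline{\mathcal D}\ge\mathcal D(q,\overline s)\ge(1-2r)\sqrt{1-n\epsilon/3}\ \mathcal D.$$

We have $n\epsilon\le\min(n,\nu)$, and $\sqrt{(1+y)(1-y/3)}\ge1+y/4$ for $0\le y\le1/3$. It follows that in one layer, $\sqrt s\,\mathcal D$ is multiplied by at least $(1-2r)(1+n/4)$, and $\sqrt q\,\mathcal D$ by at least $(1-2r)(1+\nu/4)$.

**Two damped ratios.** Put
$$\zeta=\frac{|a(s)|^2}{\sqrt s\,\mathcal D},\qquad\xi=\epsilon^{1/4}\zeta=\frac{|a(s)|^2}{(sq)^{1/4}\mathcal D}.$$
Let $(Y,\tau)$ be either $(\zeta,n)$ or $(\xi,n+\nu)$.

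In one layer, the denominator of $Y$ is multiplied by at least $(1-2r)(1+\tau/10)$. By (10), $|a(\overline s)-a(s)|^2$ is at most $Cnr$ times that denominator. Also,
$$|a(\overline s)|^2\le(1+\tau/20)|a(s)|^2+(1+20/\tau)|a(\overline s)-a(s)|^2.$$
Since $r\le n\le1/3$ and $n\le\tau\le1$, these facts give
$$1+\overline Y\le(1+Cr)(1+Y-\tau Y/22).$$
Taking logarithms and telescoping,
$$\sum_{l=l_0}^L\tau\min(1,Y)\le C\sum_{l=l_0}^Lr+K.\tag{11}$$

**Conclusion.** Every layer falls under one of three cases.

- If $\zeta\le1$, then $\mathcal E\le|a(s)|^2/\sqrt{sq}\le2n\zeta$.
- If $\xi\ge1$, then $\mathcal E\le\nu\le n+\nu$.
- If $\zeta>1>\xi$, then $|a(s)|^2/q\le2n\zeta\sqrt\epsilon\le2n$. Lemma B.7 gives $\mathcal E\le\nu\le7n$.

So $\mathcal E\le7n\min(1,\zeta)+(n+\nu)\min(1,\xi)$, and (11) finishes the proof. ∎

**Proof of Theorem A.2.** For $l\ge l_0$, equation (2) and the mean value theorem give $\log(\overline\epsilon/\epsilon)=(n-\nu)/(1+\vartheta)$ for some $\vartheta\in[0,1/3]$. Dividing the inequality of Lemma B.7 by $1+\vartheta$ gives
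$$C^{-1}\delta g^2\le\log(\overline\epsilon/\epsilon)+Cr+C\mathcal E.$$
Sum this over $l_0\le l\le L$. The logarithms telescope to at most $\log(1/\epsilon^{(l_0)})\le K$. By Lemmas B.8 and B.2(c),
$$\Gamma_L\le CM_L+K.\tag{12}$$

We may assume that $L$ is large. Let $c_1$ be a small absolute constant. If $M_L\ge c_1\log L$ or $G_L\ge\log^2L$, the theorem holds, since $M_L\ge-K$.

Otherwise Lemma B.2(b) gives $T_L\le G_L+\log L\le2\log^2L$. By (12), the last three terms of (4) then sum to at most $\frac12\log L$. Hence
$$\Gamma_L\ge\frac\kappa4\cdot\frac{\log^2L}{G_L+\log L},$$
and (12) completes the proof. ∎

**Proof of Theorem A.3.** The activation $\phi_b$ is (7) with $\omega(t)=\frac14((1+t)^{1/b}-1)$. Lemma B.5 gives $t_L=O(\log^bL)$ and $G_L=O(\log^bL)$.

For $b>2$, the function $J$ is bounded, so $M_L=O(1)$. For $b<2$, we have $J(t)=O(t^{2/b-1})$, so $M_L=O(\log^{2-b}L)$. In the latter case, Theorem A.2 turns the upper bound on each of $G_L$ and $M_L$ into the matching lower bound on the other. ∎

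### B.6 Antisymmetric Activations

**Lemma B.9.** If $\phi$ is admissible and antisymmetric and $G_L=O(\log L)$, then
$$T_L\le G_L+K,\qquad M_L=\sum_{l\le L}\log(1/P_1)+O(1).$$

*Proof.* The function $\sqrt q\,\mathrm V\dot\phi(q)$ is positive and nondecreasing. So $G_L\ge L/(K\sqrt{q^{(L)}})$, which gives $q^{(L)}\ge L^2/(K\log^2L)$ for $L\ge2$. Thus $\beta_0=\sigma_w^2\sigma_a^2/q$ is summable over layers. Since $\dot f(1)\ge1/(1+\beta_0)$, the first claim follows.

For $k\ge3$ we have $kc^{k-1}\le\frac32(k-1)c^{k-1}\le\frac32(n_k-1)$, and antisymmetry gives $\beta_2=0$. Put $y=(n-\nu+\beta_0)/(1+\nu)\ge0$. Since $\nu\le K$,
$$1\le\frac{\dot f(c)}{P_1}\le1+Ky\le(1+y)^K\le\Big((1+\beta_0)\,\frac{\overline\epsilon}\epsilon\Big)^K.$$
The product of the right side over layers is bounded, because $\epsilon\le1$. Now apply (1). ∎

**Proof of Theorem A.4.** *Part 1.* Lemma B.9 and (3) give $\Gamma_L\le M_L+K$ and $T_L\le(R+o(1))\log L$. Let $\mu=\liminf M_L/\log L$. Dividing (4) by $\log L$ yields
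$$1\le\sqrt{R\mu/\kappa}+C\mu.$$
So either $\mu\ge\kappa/R$, or $\mu\ge\frac\kappa R(1-2C\kappa/R)$.

*Part 2.* Here $\overline q-q$ is a positive multiple of $q^\alpha$ plus a constant. Hence $q^{1-\alpha}$ grows linearly in $l$, and $\nu\sim1/((1-\alpha)l)$. Also $\beta_0=o(\nu)$, and
$$\frac{\sum k\beta_k}{\nu-\beta_0}=\frac{\alpha^2}{2\alpha-1},\qquad\frac{\beta_1}{\nu-\beta_0}=A_\alpha:=\frac{(\mathbb E|Z|^{1+\alpha})^2}{\mathbb E|Z|^{2\alpha}}.$$
The first identity gives $G_L\sim R_\alpha\log L$. By Lemma B.9, the second gives $M_L\sim\mu_\alpha\log L$ with $\mu_\alpha=(1-A_\alpha)/(1-\alpha)$.

Put $\theta=1-\alpha$ and $\Psi(y)=\log\mathbb E|Z|^{2+y}$. Then $\Psi(0)=0$ and $\ddot\Psi(0)=\|\ell\|^2=\kappa$, so
$$\log A_\alpha=2\Psi(-\theta)-\Psi(-2\theta)=-\kappa\theta^2+O(\theta^3).$$
Thus $\mu_\alpha=\kappa\theta+O(\theta^2)$. Since $R_\alpha=1/\theta+O(\theta)$, we conclude that $\mu_\alpha=\kappa/R_\alpha+O(R_\alpha^{-2})$. ∎
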